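# The Cost of Learning a Nonmonotone Multivalued Neuron, Assuming Exponentially Hard Lattice Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonmonotone multivalued neurons save depth and size in computation. This paper asks what they cost in learning. The answer depends on the *order* $s$ of the transfer function, the largest number of times that it alternates between some two of its values. For every fixed sequence of output values, a neuron with $n$ inputs and arbitrary thresholds can be learned from random examples, under any distribution, in time $n^{O(s)}$.

Assume that approximating the shortest independent vectors of a worst-case $N$-dimensional lattice within a factor $N^4$ takes quantum time $2^{\Omega(N)}$. We prove that every distribution-free learner then needs time $n^{\Omega(s)}$, whatever hypotheses it uses, even for Boolean inputs and weights $\pm1$. A learner limited to $O(n)$ examples needs time $n^{\Omega(s^2/\log^2 s)}$, for $s\ge2$. If one-way functions also exist, learning with membership queries and integer weight at most $n^\beta$ takes time $n^{\Theta(\min(\beta,s))}$. Under the same lattice assumption, learning intersections of $h$ halfspaces takes time $n^{\Omega(h)}$ for every fixed $h$. This excludes polynomial time whenever $h\to\infty$, where the earlier lattice-based result required $h=\omega(\log\log n)$.

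## 1. Introduction

A *nonmonotone $k$-ary neuron* is specified by real weights $w_1,\ldots,w_n$, real thresholds $t_1<\cdots<t_{k-1}$, and an *output sequence* $c=(c_0,\ldots,c_{k-1})$ with entries in $\mathbf Z_k=\{0,\ldots,k-1\}$. With $t_0=-\infty$ and $t_k=+\infty$, it computes

$$f(x)=c_i\quad\text{if}\quad t_i\le w\cdot x<t_{i+1}.$$

We call it a *$c$-neuron*. Its *weight* is $\sum_i|w_i|$, and it has *unit weights* if every $w_i$ is $\pm1$. It is *alternating* if $c=(0,1,0,1,\ldots)$, the case studied by Olafsson and Abu-Mostafa [21].

Obradović [19] proposed these neurons as a model of limited precision analog neurons with arbitrary continuous transfer functions. He showed that they reduce the depth and size of circuits, and asked for efficient methods of learning them. Learning algorithms are available when $c$ is increasing [20] and when it is a permutation [18]. We study how the difficulty of learning one neuron depends on an arbitrary $c$.

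The *order* of $c$ is the largest $s$ for which $c$ has a subsequence $A,B,A,B,\ldots$ of length $s+1$ with $A\ne B$. This is the parameter of Davenport and Schinzel [11]. We consider nonconstant sequences, so $s\ge1$. Monotone sequences and permutations have order 1. A discretized radial basis function, which rises and then falls, has order at most 2. The neuron that computes a digit of a sum in [19] has order 3 in every radix. An alternating neuron has order equal to its number of thresholds.

A *learner* for a class of functions on $\{0,1\}^n$ is a randomized algorithm that requests examples $(x,f(x))$, with the inputs drawn independently from an unknown distribution. It is then shown a fresh input from that distribution and guesses its value. For some constant $\eta>0$ and all large $n$, the guess must be right with probability at least $1/2+\eta$, for every distribution and every $f$ in the class. Reading an input costs $n$ steps. Since the form of the hypothesis is unrestricted, lower bounds for learners apply to improper PAC learning. A *learner with queries* may also ask for values of $f$ at inputs of its choice before it sees the fresh input.

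For a lattice $L\subset\mathbf R^N$, let $\lambda(L)$ be the least $\lambda$ such that $L$ contains $N$ linearly independent vectors of length at most $\lambda$. Our lower bounds rest on the following worst-case assumption.

**Assumption L.** *There are a constant $\delta>0$ and a polynomial bound on the input length for which no quantum algorithm running in time $O(2^{\delta N})$ does the following. Given any basis of an $N$-dimensional integer lattice $L$, it finds with probability at least $2/3$ a set of $N$ linearly independent vectors of $L$ of length at most $N^4\lambda(L)$.*

Exponential hardness of polynomial approximation is a standard conjecture about lattices, used for example in [7, 24]. Some assumption is unavoidable at present: if P = NP, all the classes below can be learned in polynomial time of one fixed degree.

Fix any output sequence $c$ of order $s$. We prove the following, where the constants in the exponents do not depend on $c$.

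- The $c$-neurons can be learned from $O(n^s)$ examples in time $n^{O(s)}$ (Theorem 5). This part is elementary and unconditional.
- Under Assumption L, every learner needs time $n^{\Omega(s)}$, even for unit weights. If it uses $O(n^a)$ examples with $0<a\le s/2$, it needs time $n^{\Omega(s^2/(a\ln^2(s/a)))}$ (Theorem 6). This is the main result.
- Under Assumption L, intersections of $h$ halfspaces and depth 2 circuits with $h$ hidden binary neurons need time $n^{\Omega(h)}$, for every fixed $h$ (Corollary 7).
- If, in addition, one-way functions secure against polynomial size circuits exist, then learning $c$-neurons of integer weight at most $n^\beta$ with queries takes time $n^{\Theta(\min(\beta,s))}$, for every fixed $\beta\ge1$ (Theorem 9).

In the lower bounds, the distribution and the positions of the thresholds are chosen by the proof. The constants are small, so the results describe the growth of the exponent and say nothing new for small $s$.

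The closest earlier work is by Tiegel [24]. Improving on Klivans and Sherstov [16], he showed from exponential lattice hardness that intersections of $\omega(\log\log n)$ halfspaces cannot be learned in polynomial time. His proof applies a polynomial feature map to the continuous learning with errors problem of Bruna, Regev, Song and Tang [8]. That problem also gives hardness for a noisy periodic neuron [23] and for mixtures of parallel Gaussian layers [8, 14], with a number of oscillations that grows with the dimension.

For a constant number of oscillations, we know of two kinds of earlier evidence. Bounds of the form $n^{\Omega(s)}$ hold in the restricted statistical query model [12, 24]. Daniely and Vardi [10] exclude polynomial time for any unbounded number of halfspaces or hidden neurons, under the average-case assumption that local pseudorandom generators of every polynomial stretch exist. An average-case assumption also underlies the trade-off between examples and time in [9]. The bounds here apply to all learners, start from a worst-case problem, and match the algorithm up to a constant factor in the exponent.

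The main step folds a periodic function of an inner product $u\cdot z$ into one unit-weight neuron with $s$ thresholds and about $\exp(O(|u||z|/s))$ inputs. We then arrange Regev's reduction [22] so that $|u||z|=O(N)$, the scale that also appears in [8]. The neuron has $n=2^{O(N/s)}$ inputs, and learning it in time $n^{o(s)}$ would solve the lattice problem too quickly.

Section 2 gives the folding construction and the reduction from lattices. Section 3 derives the trade-offs among order, time, examples and weight. Section 4 lists the questions that remain.

## 2. Relationship Between Neurons and Lattices

We write $|\cdot|$ for Euclidean length. The first theorem shows that a neuron with few thresholds can compute the parity of the integer nearest to a large inner product. It samples terms of a power series as Kar and Karnick do [15], and inverts the arcsine law as Krivine does [17].

**Theorem 1** *Let $s,n,M$ be positive integers and let $s^2\le Q\le R$. There is a random map $x:\mathbf R^M\to\{0,1\}^n$ and, on the same probability space, an alternating unit-weight neuron $f_u$ with $s$ thresholds for each $u\in\mathbf R^M$ with $|u|^2\le R$, such that the following holds. If $|z|^2\le R$, $|u\cdot z|\le Q$, and $u\cdot z$ is within $1/4$ of an integer of parity $\chi$, then*

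$$\Pr[f_u(x(z))\ne\chi]\le 2\exp\left(-\frac{n}{128\,s^4\,(eR/Q)^{38Q/s}}\right).$$

**Proof:** We use inputs $\pm1$. Passing to inputs $0,1$ changes only the thresholds. Put $q=u\cdot z$ and form the unit vectors

$$\hat u=R^{-1/2}\big(u,\sqrt{R-|u|^2},0\big),\qquad \hat z=R^{-1/2}\big(z,0,\sqrt{R-|z|^2}\big).$$

For $|z|^2>R$, let $x(z)$ be a fixed string. If $G$ is a standard Gaussian vector, then

$$\theta:=\mathbf E\big[\operatorname{sgn}(G\cdot\hat u)\operatorname{sgn}(G\cdot\hat z)\big]=\frac2\pi\arcsin\frac qR ,$$

so that $q=R\sin(\pi\theta/2)$.

Let $\Delta=\lceil18Q/s\rceil$, which satisfies $18s\le\Delta\le19Q/s$. Define

$$P(v)=\sum_{0\le 2j<\Delta}\frac{(-1)^jv^{2j}}{(2j)!},\qquad P^+(v)=\sum_{0\le 2j<\Delta}\frac{v^{2j}}{(2j)!}.$$

Since $|q|\le Q$ and $2e\pi<18$, Taylor's theorem gives

$$\left|P\Big(\frac{\pi q}{s}\Big)-\cos\frac{\pi q}{s}\right|\le\Big(\frac{e\pi Q}{s\Delta}\Big)^{\Delta}\le2^{-\Delta}\le\frac1{8s^2}.\tag{1}$$

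The even entire function

$$H(v)=P^+\Big(\frac{\pi R}{s}\sinh\frac{\pi v}{2}\Big)=\sum_{j\ge0}H_jv^{2j}$$

has nonnegative coefficients. Substituting $v=\theta\sqrt{-1}$ shows that

$$\sum_{j\ge 0}(-1)^jH_j\theta^{2j}=P(\pi q/s).\tag{2}$$

Put $Z=H(1)$. As $\pi\sinh(\pi/2)<8$,

$$1\le Z\le\sum_{j<\Delta}\frac{(8R/s)^j}{j!}\le(R/Q)^{\Delta}e^{8Q/s}\le(eR/Q)^{19Q/s}.\tag{3}$$

The $n$ coordinates are constructed independently. For coordinate $i$, draw $J$ with $\Pr[J=j]=H_j/Z$, draw independent standard Gaussian vectors $G_1,\ldots,G_{2J}$, and set

$$x_i(z)=\prod_{l=1}^{2J}\operatorname{sgn}(G_l\cdot\hat z),\qquad w_i=(-1)^{J+1}\prod_{l=1}^{2J}\operatorname{sgn}(G_l\cdot\hat u).$$

By (2), $\mathbf E[w_ix_i(z)]=-P(\pi q/s)/Z$. By Hoeffding's inequality and (1),

$$\left|\frac Zn\,w\cdot x(z)+\cos\frac{\pi q}{s}\right|<\frac1{4s^2}\tag{4}$$

except with probability $2\exp(-n/(128s^4Z^2))$. By (3), this probability is within the claimed bound.

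Let $f_u$ be the alternating neuron with weights $w$ and thresholds

$$t_j=-\frac nZ\cos\frac{\pi(j-1/2)}{s},\qquad1\le j\le s.$$

It remains to show that (4) implies $f_u(x(z))=\chi$. Let $q'\in[0,s]$ be the distance from $q$ to $2s\mathbf Z$. Then $\cos(\pi q/s)=\cos(\pi q'/s)$, and $q'$ is within $1/4$ of an integer $j'\in\{0,\ldots,s\}$ of parity $\chi$. For $1\le j\le s$,

$$\left|\cos\frac{\pi q'}s-\cos\frac{\pi(j-\frac12)}s\right|=2\sin\frac{\pi(q'+j-\frac12)}{2s}\,\sin\frac{\pi|q'-j+\frac12|}{2s}\ge2\sin\frac{\pi}{4s}\sin\frac{\pi}{8s}\ge\frac1{4s^2}.$$

Hence (4) implies that $w\cdot x(z)\ge t_j$ exactly when $j-1/2<q'$. This holds for exactly $j'$ values of $j$, so the neuron outputs $\chi$. □

The map $x$ can be evaluated without knowing $u$. We shall use it with $M=2N$, $R=3N$ and $n=2^{O(N)}$. In that range $\Pr[J>N^2]\le H(2)4^{-N^2}=2^{O(N)}4^{-N^2}$, so $J$ can be cut off at $N^2$. Real numbers are handled with polynomially many bits. Each bit of $x(z)$ then takes time polynomial in $N$, and the resulting statistical error is $2^{-\Omega(N^2)}$. We ignore this error, since all computations below have length $2^{O(N)}$.

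Let $L^*$ be the dual of $L$, the set of vectors whose inner products with all of $L$ are integers. A nonzero vector of $L^*$ has length at least $1/\lambda(L)$, because its inner product with one of any $N$ independent vectors of $L$ is a nonzero integer. The *discrete Gaussian* $D_{L,r}$ gives $y\in L$ probability proportional to $\exp(-\pi|y|^2/r^2)$. We need the following known results. Distances between distributions are total variation distances.

**Theorem 2** *There is a constant $\kappa>0$ such that the following hold for all large $N$.*

*(a) If $y\sim D_{L,r}$, then $\Pr[|y|>r\sqrt N]\le2^{-N}$. Also, $\Pr[|\xi\cdot y|\ge t]\le2\exp(-\pi t^2/(r|\xi|)^2)$ for all $\xi\ne0$ and $t>0$.*

*(b) For $r>2^{2N}\lambda(L)$, a polynomial time algorithm samples within distance $2^{-\kappa N}$ of $D_{L,r}$.*

*(c) Let $d$ be less than half the minimum distance of $L^*$. Suppose an oracle returns the nearest point of $L^*$ whenever its query is within distance $d$ of $L^*$. Then a polynomial time quantum algorithm with this oracle samples within distance $2^{-\kappa N}$ of $D_{L,\sqrt N/(\sqrt2d)}$.*

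**Proof:** For (a), see Banaszczyk [4, 5]. For (b) and (c), see Regev [22, Lemmas 3.2 and 3.14]. The exponentially small error in (c) is given in the proof of his Lemma 3.14. □

We also use that $D_{L,r}$ is almost invariant under short translations. For $\ell\in L$ and $y\sim D_{L,r}$, the relative entropy between the laws of $y$ and $y+\ell$ is $\pi|\ell|^2/r^2$, since $\mathbf E y=0$. By Pinsker's inequality,

$$\text{the laws of $y$ and $y+\ell$ are within distance }2|\ell|/r.\tag{5}$$

The next theorem builds the oracle of Theorem 2(c) from a learner.

**Theorem 3** *Fix $s\ge1$ and a rational $\varepsilon\in(0,1]$, and put $\mu=114\,\varepsilon\ln(e/\varepsilon)/s$. Suppose that alternating unit-weight neurons with $s$ thresholds have a learner using $O(n^a)$ examples and time $O(n^b)$, where $a\mu<\varepsilon^2/2$. Let $N$ be large, $r\ge N^3\lambda(L)$ and $d=\sqrt{2N}/r$. Then a classical algorithm with access to samples from $D_{L,r}$, given a point within distance $d$ of $L^*$, finds the nearest point of $L^*$ with probability at least $1-2^{-K}$. Its time and number of samples are at most $e^{b\mu N}$ times a polynomial in $K$ and the input length.*

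**Proof:** Scale so that $r=1$. Then $\lambda(L)\le N^{-3}$, and $d$ is less than half the minimum distance of $L^*$. Write the given point as $p=v+\xi$, where $v\in L^*$ and $|\xi|\le\sqrt{2N}$. Let $B_1,\ldots,B_N$ be the basis of $L$, and put $v_j=v\cdot B_j\in\mathbf Z$. We first show how to find the parity of one coordinate $v_i$.

*The examples.* Draw the following independently:

- $y=\sum_jy_jB_j$ from $D_{L,1}$;
- $\zeta$ uniformly from $[-\frac1{12N},\frac1{12N}]^N$, and $\nu$ uniformly from $[-\frac18,\frac18]$;
- uniform signs $\sigma_j$ for $j\neq i$, and a uniform bit $\chi$.

Let $\varphi\in[0,2)$ be $p\cdot y+\chi+\nu$ reduced modulo 2. With a bar denoting the residue modulo 2 in $\{0,1\}$, put

$$z=\big(y+\zeta,\ (\sigma_j\bar y_j)_{j\ne i},\ \varphi\big)\in\mathbf R^{2N}.$$

Set $R=3N$, $Q=3\varepsilon N$ and $n=\lceil128s^4Ne^{\mu N}\rceil$. In one *trial*, draw the map $x$ of Theorem 1 and run the learner on independent examples $(x(z),\chi)$. Then test it on one more such example. If the learner exceeds its time or example bound, stop it and guess 0. The trial *succeeds* if the guess equals the test bit $\chi$.

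*Suppose that $v_i$ is even.* Put $u=(-\xi,\ (-\bar v_j)_{j\ne i},\ 1)$, so $|u|^2\le3N$. Since $p\cdot y=\sum_jv_jy_j+\xi\cdot y$,

$$u\cdot z\equiv\chi+\nu-\xi\cdot\zeta\pmod2.$$

Here $|\xi\cdot\zeta|\le\sqrt2/12<1/8$. Thus $u\cdot z$ is within $1/4$ of an integer of parity $\chi$.

By Theorem 2(a), $|z|^2\le2N+4\le R$ except with probability $2^{-N}$. Moreover,

$$|u\cdot z|\le3+|\xi\cdot y|+\Big|\sum_{j\ne i}\sigma_j\bar y_j\bar v_j\Big|.$$

Each of the last two terms exceeds $Q/3$ with probability at most $2\exp(-Q^2/(18N))=2e^{-\varepsilon^2N/2}$. This follows from Theorem 2(a) for the first and from Hoeffding's inequality for the second. If neither does, then $|u\cdot z|\le Q$.

Finally, $(eR/Q)^{38Q/s}=e^{\mu N}$, so the error bound of Theorem 1 is at most $2e^{-N}$. Altogether, over the choice of the map and of one example,

$$\Pr[f_u(x(z))\ne\chi]\le7e^{-\varepsilon^2N/2}.$$

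A trial uses $O(n^a)=e^{a\mu N}N^{O(1)}$ examples, and $a\mu<\varepsilon^2/2$. So with probability $1-o(1)$, all of their labels, including the test label, agree with $f_u$. Once the random choices of Theorem 1 are fixed, $f_u$ is a fixed neuron and the inputs $x(z)$ are independent and identically distributed. The guarantee of the learner therefore shows that the trial succeeds with probability at least $1/2+\eta-o(1)$.

*Suppose that $v_i$ is odd.* Express $B_i$ as a real combination of $N$ independent vectors of $L$ of length at most $\lambda(L)$. Subtract from each coefficient the nearest even integer. The result is a vector $\ell\in B_i+2L$ with $|\ell|\le N\lambda(L)\le N^{-2}$. Consider the substitution

$$(y,\ \zeta,\ \nu,\ \chi)\mapsto(y+\ell,\ \zeta-\ell,\ \nu-\xi\cdot\ell,\ 1-\chi).$$

It preserves $y+\zeta$, and it preserves $\bar y_j$ for $j\ne i$. It changes $p\cdot y+\chi+\nu$ by $v\cdot\ell\pm1$, which is even because $v\cdot\ell\equiv v_i\pmod 2$. Thus it preserves $z$ and reverses $\chi$.

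By (5), the substitution changes the law of $(y,\zeta,\nu,\chi)$ by at most

$$2|\ell|+6N^{3/2}|\ell|+4|\xi\cdot\ell|=O(N^{-1/2}).$$

Hence the laws of $(z,\chi)$ and $(z,1-\chi)$ are within distance $o(1)$. The test example is independent of the map and of the other examples. So the trial succeeds with probability at most $1/2+o(1)$.

*Decoding.* Repeating the trial $O(K+\log N)$ times determines $\bar v_i$ with error at most $2^{-K}N^{-2}$. Doing this for each $i$ gives a vector $v'\in L^*$ with $v-v'\in2L^*$. As in [22], continue with the point $(p-v')/2$, which is within distance $d/2$ of $(v-v')/2\in L^*$.

After $N$ rounds the distance is at most $2^{-N}d$. Babai's algorithm [3] finds a lattice point within $2^{N/2}$ times the optimal distance, and that point must now be the nearest one. Reversing the rounds recovers $v$. Each trial takes $O(n^b)$ times a polynomial number of steps, which gives the resource bound. □

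Iteration, following Regev [22], now turns a fast learner into a fast lattice algorithm.

**Theorem 4** *Under Assumption L there is a constant $\delta_0>0$, independent of $s,\varepsilon,a,b$, such that every learner as in Theorem 3 has $b\mu\ge\delta_0$.*

**Proof:** Suppose that $b\mu<\delta_0$, where $\delta_0$ is chosen below. Given $L$, lattice basis reduction yields a number $\Lambda$ with $\lambda(L)\le\Lambda\le2^N\lambda(L)$. Put $r_j=2^{2N+1-j}\Lambda$ for $0\le j\le3N+1$. Let $j^*$ be the last index with $r_{j^*}\ge N^3\lambda(L)$. Then $r_{j^*}<2N^3\lambda(L)$.

Stage $j$ of the algorithm produces $S=e^{\delta_0N}N^{O(1)}$ samples, where $S\ge N^2$. We claim that for $j\le j^*$ their joint law is within distance $(j+1)(S2^{-\kappa N}+2^{-N})$ of that of independent samples from $D_{L,r_j}$. Theorem 2(b) gives stage 0.

To pass from stage $j<j^*$ to stage $j+1$, apply Theorem 3 with $d=\sqrt{2N}/r_j$. Take $K$ to exceed by $N$ the bit length of the oracle queries in Theorem 2(c). Fix the $S$ samples and the coins of the decoding algorithm. If the samples have the exact distribution, a union bound shows that, except with probability $2^{-N}$, the resulting deterministic algorithm is correct on every query within distance $d$ of $L^*$. Use it as the oracle in $S$ independent runs of Theorem 2(c). The new width is $\sqrt N/(\sqrt2d)=r_j/2$, and the claim follows.

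The algorithm does not know $j^*$, so it runs all stages with the same time limit. From all vectors of $L$ that it has produced, it greedily selects a linearly independent set in order of increasing length.

Consider a sample $y\sim D_{L,r_{j^*}}$ and a proper subspace $V$. Some $\ell\in L\setminus V$ has $|\ell|\le\lambda(L)$. The events $y\in V$ and $y+\ell\in V$ are disjoint, so (5) gives $\Pr[y\in V]\le1/2+o(1)$. With probability $1-o(1)$, therefore, $N^2$ such samples span $\mathbf R^N$. By Theorem 2(a), all of them also have length at most $r_{j^*}\sqrt N\le N^4\lambda(L)$ with probability $1-o(1)$.

The total time, including the reversible simulation of the oracle, is at most $S^CN^{O(1)}$ for an absolute constant $C$. Choose $\delta_0<\min(\kappa,\delta/C)\ln2$. Then the sampling errors are $o(1)$ and the time is $O(2^{\delta N})$, contrary to Assumption L. □

## 3. Resource Trade-offs in Learning

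We start with the upper bound, which applies the usual linearization of a polynomial threshold function to each pair of output values. It allows arbitrary weights and rational inputs, and it does not require $k$ to be fixed.

**Theorem 5** *A nonmonotone $k$-ary neuron of order at most $s$ can be learned to error $\varepsilon<1/2$, with probability at least $1-\gamma$, from*

$$m=O\left(\frac{k^2}{\varepsilon}\left(\binom{n+s}{s}\log\frac k\varepsilon+\log\frac1\gamma\right)\right)$$

*examples, in time polynomial in $m$ and the bit length of the inputs.*

**Proof:** Fix output values $A<B$, and sort the examples labeled $A$ or $B$ by the unknown sum $w\cdot x$. Their labels change at most $s$ times. Placing one root in each gap where the label changes gives a polynomial in $w\cdot x$, of degree at most $s$, that separates the two labels. Linear programming therefore finds a polynomial $P_{AB}(x)$ of degree at most $s$ that is at least 1 on the examples labeled $A$ and at most $-1$ on those labeled $B$.

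On a new input, say that $A$ *beats* $B$ if $P_{AB}(x)>0$, and that $B$ beats $A$ otherwise. Output a value that beats all others, if there is one.

For a fixed pair, consider the set of inputs whose true value belongs to the pair and is beaten by the other member. As the polynomial varies, these sets form a class of VC dimension at most $\binom{n+s}s$. The set belonging to $P_{AB}$ contains no example. By the sample bound of [6], its probability is at most $\varepsilon/k^2$, except with probability $\gamma/k^2$. Outside the union of these sets the true value beats all others. □

For fixed $c$, this uses $O(n^s)$ examples and time $n^{O(s)}$. Far fewer examples carry enough information. There are at most $2^n(2n+2)^k$ unit-weight $c$-neurons on $\{0,1\}^n$, so exhaustive search learns them from $O(n)$ examples. However, the running time of Theorem 5 cannot be improved beyond a constant factor in the exponent, and for large $s$ a small sample forces a larger exponent.

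To prove this we use an *embedding observation*. Consider a neuron with integer weights and Boolean inputs whose output sequence is a subsequence of $c$. It computes the same function as a $c$-neuron with the same weights. Indeed, its thresholds can be taken to be nonintegers. The additional levels can then be inserted next to these thresholds, or outside the range of the weighted sum, in intervals that contain no attainable sum.

**Theorem 6** *Under Assumption L there is a constant $\alpha>0$ with the following property. Let $c$ be any fixed output sequence of order $s$. Suppose that the unit-weight $c$-neurons on $\{0,1\}^n$ have a learner running in time $O(n^b)$. Then*

$$b\ge\alpha s.$$

*If the learner uses $O(n^a)$ examples, where $0<a\le s/2$, then*

$$b\ge\frac{\alpha s^2}{a\ln^2(s/a)}.$$

**Proof:** The sequence $c$ has a subsequence $A,B,A,\ldots$ of length $s+1$. Rename $A$ and $B$ as 0 and 1. By the embedding observation, the learner also learns alternating unit-weight neurons with $s$ thresholds.

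First let $a\le10^{-4}s$. Then $300(a/s)\ln(s/a)<0.3$, and we can choose a rational $\varepsilon$ with

$$300\,\frac as\ln\frac sa\le\varepsilon\le400\,\frac as\ln\frac sa<1.$$

As $\varepsilon\ge ea/s$, we have $\ln(e/\varepsilon)\le\ln(s/a)$. The number $\mu$ of Theorem 3 therefore satisfies

$$a\mu\le114\,\varepsilon\,\frac as\ln\frac sa\le0.38\,\varepsilon^2<\frac{\varepsilon^2}2,\qquad \mu\le\frac{45600\,a\ln^2(s/a)}{s^2}.$$

By Theorem 4, with $\alpha_0=\delta_0/45600$,

$$b\ge\frac{\alpha_0s^2}{a\ln^2(s/a)}.\tag{6}$$

Every learner with time $O(n^b)$ uses $O(n^b)$ examples. If $b\le10^{-4}s$, we may thus take $a=b$ in (6) and obtain $(b/s)^2\ln^2(s/b)\ge\alpha_0$. Since $t\ln^2(1/t)<1$ for $0<t<1$, this gives $b/s\ge\alpha_0$. In all cases $b\ge\min(\alpha_0,10^{-4})s$, which is the first bound.

For $10^{-4}s<a\le s/2$, the quantity $s/(a\ln^2(s/a))$ is bounded by an absolute constant. In this range the second bound follows from the first after decreasing $\alpha$. □

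Thus, under Assumption L and for all sufficiently large $s$, learning from $O(n)$ examples is slower than learning from $O(n^s)$ examples by an exponent that grows with $s$. The two running times are $n^{\Omega(s^2/\log^2s)}$ and $n^{O(s)}$.

Theorem 6 also applies to small circuits of ordinary binary threshold neurons. The passage to halfspaces through quadratic features is as in [16, 24].

**Corollary 7** *Under Assumption L, a learner with time $O(n^b)$ for either of the following classes on $\{0,1\}^n$ has $b\ge\alpha h$, for every fixed $h\geq1$:*

*(a) depth 2 circuits of binary neurons with at most $h$ hidden neurons and unit weights;*

*(b) intersections of at most $h$ halfspaces.*

*In particular, neither class has a polynomial time learner if $h=h(n)\to\infty$.*

**Proof:** An alternating neuron with $h$ thresholds outputs $\sum_{j=1}^h(-1)^{j-1}[w\cdot x\ge t_j]$. This is a circuit as in (a).

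An alternating neuron with $2h$ noninteger thresholds and integer weights outputs 0 exactly when

$$(w\cdot x-t_{2j-1})(w\cdot x-t_{2j})>0\qquad\text{for all }1\le j\le h.$$

On Boolean inputs these are $h$ linear inequalities in the $n^2$ Boolean variables $x_ix_l$. A learner for (b) therefore learns these neurons in time $O(n^{2b})$. Theorem 6 gives $2b\ge2\alpha h$.

If $h(n)\to\infty$, the classes contain those for each fixed $h$ once $n$ is large. □

For learning from examples, Theorems 5 and 6 show that the size of the weights does not affect the growth of the exponent. With queries it does, because a neuron of small weight is a small automaton.

**Theorem 8** *A nonmonotone $k$-ary neuron on $\{0,1\}^n$ with integer weights and weight at most $W$ can be learned with queries in time polynomial in $n$, $k$ and $W$.*

**Proof:** For each output value, the inputs with that value are accepted by a deterministic automaton with $O(nW)$ states, which stores the current position and partial sum. Apply Angluin's algorithm [1] to each value, with error $O(1/k)$. □

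The better of Theorems 5 and 8 is optimal up to a constant factor in the exponent. The proof uses the signature method of Angluin and Kharitonov [2]. A secret random linear combination lets the neuron itself check the signature with moderate weights.

**Theorem 9** *Suppose that Assumption L holds and that one-way functions secure against polynomial size circuits exist. Fix $\beta\ge1$ and an output sequence $c$ of order $s$. Then the time needed to learn, with queries, the $c$-neurons on $\{0,1\}^n$ with integer weights and weight at most $n^\beta$ is*

$$n^{\Theta(\min(\beta,s))},$$

*where the constants in the exponent are independent of $c$ and $\beta$.*

**Proof:** The upper bound follows from Theorems 5 and 8. For the lower bound, let a learner with queries have time $O(n^b)$. Since $b\ge1$, there is nothing to prove if $s\le2$ or $b>\beta-3$. Otherwise we construct a learner without queries for alternating unit-weight neurons $f(x)=g(w\cdot x)$ with $s-2$ thresholds.

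One-way functions give a stateless signature scheme that polynomial size circuits cannot forge under a chosen message attack [13]. Generate keys with security parameter $n$. Write the verification algorithm, with the public key fixed, as a circuit of NAND gates. For a gate with inputs $X_1,X_2$ and output $X_3$, introduce a further bit $X_4$ and the equation

$$X_1+X_2+2X_3-X_4-2=0.$$

It can be satisfied exactly when $X_3$ is the NAND of $X_1$ and $X_2$. Add the equation saying that the circuit accepts.

Let $X$ consist of $x$, a signature, and all these auxiliary bits, padded to length $n'=n^\gamma$. The integer $\gamma$ depends only on the signature scheme. Choose it so that generating keys, signing, and forming or checking $X$ take time $O(n')$. Call $X$ *valid* if it satisfies all the equations $E_j(X)=0$. There are at most $n'$ equations.

Choose independent uniform integers $\rho_j$ between 1 and $U=\lceil(n')^{b+1/2}\rceil$. Let $g'$ agree with $g$ on $[-n-\frac12,n+\frac12)$ and be 0 elsewhere, and define

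$$F(X)=g'\Big(w\cdot x+3n\sum_j\rho_jE_j(X)\Big).$$

This neuron has weight $O((n')^2U)$, which is at most $(n')^\beta$ for large $n$. Its output sequence is $0,1,0,\ldots$ with at most $s$ alternations. After renaming the two values, it is a $c$-neuron by the embedding observation. If $X$ is valid, then $F(X)=f(x)$. If $\sum_j\rho_jE_j(X)\ne0$, then $F(X)=0$.

Run the given learner on inputs of length $n'$. Convert each example $(x,f(x))$ into an example for $F$ by signing $x$ and forming a valid $X$. Answer a valid query whose message $x$ has appeared in an example with the label of that example. Answer every other query with 0. Finally, convert the test input in the same way and return the learner's guess.

This simulation does not use the $\rho_j$. Each invalid query therefore satisfies $\sum_j\rho_jE_j(X)=0$ with probability at most $1/U$. The probability that any invalid query is answered wrongly is $O((n')^b/U)=o(1)$.

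A valid query with a new message is a forgery. Its probability is $o(1)$ uniformly over $f$ and the distribution, since the examples can be built into a polynomial size forging circuit. The simulated learner thus succeeds with probability at least $1/2+\eta-o(1)$.

Its running time is $O(n^{\gamma(b+1)})$. Theorem 6 gives $\gamma(b+1)\ge\alpha(s-2)$. Together with $b\ge1$ and $s\ge3$, this yields $b\ge\alpha s/(6\gamma)$. □

## 4. Conclusions

Under a worst-case lattice assumption, the exponent of the time needed for distribution-free learning of a nonmonotone multivalued neuron is proportional to the order of its output sequence. Many output levels are inexpensive, since they enter the algorithm only polynomially. Repeated returns to the same two levels are what make learning slow. In particular, the radial basis and addition neurons discussed in [19] are learnable in time polynomial in the number of inputs and levels, while alternating neurons with an unbounded number of thresholds are not. With queries, and given one-way functions, the exponent is determined by the smaller of the order and the exponent of the weight.

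Several questions remain. The constant factor in the exponent is not determined, and neither is the exact trade-off between examples and time. The lower bound uses thresholds with cosine spacing, and it is not clear which other prescribed spacings are equally hard. The reduction is quantum only through Theorem 2(c), and a classical worst-case reduction would be of interest. Finally, Corollary 7 has no matching algorithm, because the halfspaces in a general intersection need not share one weight vector.
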